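# Higher-Order Optimality Conditions without Local Minimality for a Class of Minimax Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Luu and Oettli derived a necessary condition of order $k$ at local minimizers of a minimax problem with infinitely many constraints. For $k\ge2$ we obtain it at every point from which no steepest descent curve issues, and hence at every Lyapunov stable point. For this extension the problem must be weakly convex in $\mathbb R^n$, with a closed convex subanalytic set constraint. It must also have a structured expansion with remainder $o(|x-x_0|^{2k-2})$ and satisfy one of three conditions: dimension at most three, smoothly parametrized leading terms, or power-rate remainders. The functions need not be subanalytic. Counterexamples show that the dimension three and the remainder bound are sharp.

## 1. Introduction

The problem under study is

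$$\text{minimize }\ \sup_{\alpha\in Q}f_\alpha(x)\quad\text{subject to}\quad \sup_{\beta\in B}g_\beta(x)\le0,\quad x\in C. \tag{P}$$

Here $C$ lies in a normed space $X$, the index spaces $Q$ and $B$ are compact, and the functions may take infinite values. We allow $B=\emptyset$.

Luu and Oettli [13, Theorem 2.4] proved a necessary condition of arbitrary order $k$ for (P). Other higher-order theories account for the envelope effect of infinitely many constraints [10] or use higher-order tangent sets [11], [15]. All of these start from a local minimizer. A weaker requirement is that steepest descent cannot lead away from the point. It is met by local minimizers and also by Lyapunov stable points.

For analytic functions, stable points are local minimizers, as Absil and Kurdyka [1] showed; see also [14] for trajectories tending to a critical point. This has been extended to nonsmooth semialgebraic and subanalytic functions [9], [20]. It fails for $C^\infty$ functions [1]. Smooth degenerate saddles are studied in [2] under conditions on the leading Taylor term.

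Our purpose is to show that the conditions of order $k$ survive in classes where local minimality is lost. These classes include finite minimax problems with $C^k$ data, nonsmooth problems with arbitrary compact index sets, and smooth semi-infinite problems with degenerate active indices. The precise hypotheses are in Corollaries 2.9–2.11. When the condition fails, we construct a steepest descent curve that leaves the point with the best possible decrease of order $k$.

The use of the quotient $f/|x|^k$, of its asymptotic critical values and of a power correction goes back to Kurdyka, Mostowski and Parusiński [12], who treat one analytic function. Other borrowed ideas are credited where they occur.

Section 2 contains the main theorem, which includes [13, Theorem 2.4]. Section 3 gives a sufficient condition and a resulting equivalence. Section 4 proves sharpness.

## 2. Higher-Order Necessary Optimality Conditions

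Let $x_0$ be feasible, with $m:=\sup_Q f_\alpha(x_0)$ finite. We translate so that $x_0=0$. The contingent cone is

$$K_C:=\{d\mid \exists\, d_j\to d,\ \exists\, t_j\downarrow0 \text{ with } t_jd_j\in C\}.$$

Let $\varphi^{(k)}_\alpha$ and $\psi^{(k)}_\beta$ be extended-real-valued functions on $X$. On the disjoint union $T:=Q\sqcup B$ put

$$h_\alpha:=f_\alpha-m,\quad h_\beta:=g_\beta,\qquad \chi_\alpha:=\varphi_\alpha^{(k)},\quad \chi_\beta:=\psi_\beta^{(k)}.$$

Let $T_0=Q_0\sqcup B_0:=\{\tau\mid h_\tau(0)=0\}$, and define

$$H:=\sup_{\tau\in T}h_\tau,\qquad \ell:=\liminf_{x\to0,\ x\in C\setminus\{0\}}\frac{H(x)}{|x|^k}.$$

The function $H$ is the improvement function of the method of centres (see [16]). We have $H(0)=0$, and every $x\in C$ with $H(x)<0$ is feasible and better than $0$.

**Assumption 2.1:**

(a) The maps $\tau\mapsto h_\tau(0)$ and $\tau\mapsto\chi_\tau(d)$, $d\in K_C$, are upper semicontinuous (u.s.c.).

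(b) For each $d\in K_C$ there is $s>0$ with $\sup_T\chi_\tau(sd)<\infty$.

(c) The map $d\mapsto\sup_{Q_0}\varphi^{(k)}_\alpha(d)$ is u.s.c. on $K_C$.

**Basic Assumption 2.2:** Whenever $d_j\to d$, $t_j\downarrow0$, $t_jd_j\in C$, $T'\subset T$, and $b>\sup_{T'}\chi_\tau(d)$ is real, one has for all large $j$

$$h_\tau(t_jd_j)\le h_\tau(0)+bt_j^k\qquad(\forall\tau\in T').$$

**Regularity Condition 2.3:**

$$\{d\in K_C\mid\psi_\beta^{(k)}(d)\le0\ \forall\beta\in B_0\}\subset\operatorname{cl}\{d\in K_C\mid\psi_\beta^{(k)}(d)<0\ \forall\beta\in B_0\}.$$

These follow from the hypotheses of [13, Theorem 2.4]. The uniform lower limit used there gives the inequality in 2.2 along a subsequence independent of $\tau$. Since it is imposed on all sequences, it gives 2.2. Part (i) of the regularity condition of [13] is not needed.

To define steepest descent, let $X=\mathbb R^n$ be Euclidean and let $C$ be closed and convex. Suppose $H$ is *weakly convex* near $0$, that is, $H+\rho|\cdot|^2$ is finite and convex there for some $\rho\ge0$. We work in a small ball, on which $H$ is Lipschitz. With $\partial$ the Clarke subdifferential and $N_C$ the normal cone, put $D(x):=\partial H(x)+N_C(x)$. The graph of $D$ is closed, and

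$$H(y)\ge H(x)+\langle\xi,y-x\rangle-\rho|y-x|^2\qquad(x,y\in C,\ \xi\in D(x)). \tag{2.1}$$

A *descent curve* is a locally absolutely continuous curve in $C$ with $-x'(t)\in D(x(t))$ almost everywhere. One starts from each point of $C$ in the ball and continues until it leaves the ball [6, Proposition 3.12]. By (2.1), any two satisfy

$$|x(t)-y(t)|\le e^{2\rho(t-s)}|x(s)-y(s)|\qquad(t\ge s). \tag{2.2}$$

For any curve in $C$, (2.1) gives the chain rule $(H\circ x)'=\langle\xi,x'\rangle$ for all $\xi\in D(x)$, wherever both derivatives exist. On descent curves, therefore,

$$(H\circ x)'=-|x'|^2\quad\text{a.e.}, \tag{2.3}$$

and $|x'|$ is at most the Lipschitz constant of $H$.

**Definition 2.4:** A descent curve *issues from* $0$ if it is defined on $(a,b]$ with $-\infty\le a<b$, never vanishes, and tends to $0$ as $t\downarrow a$. The point $0$ is *terminal* if no descent curve issues from it. It is *stable* if, for each neighbourhood of $0$, descent curves starting sufficiently close to $0$ remain in that neighbourhood.

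Stable points are terminal. So are local minimizers of (P), because $H<0$ along an issuing curve by (2.3). Terminal points need not be minimizers: for $H(x)=e^{-1/x^2}\sin(1/x)$ the origin is stable.

We call a set or function *definable* if it is globally subanalytic. Semialgebraic sets and functions are examples.

**Structural Assumption 2.5:** The order $k$ is an integer, $k\ge2$. The set $C\subset\mathbb R^n$ is closed, convex and definable. Near $0$, the function $H$ is weakly convex and

$$H(x)=\max_{1\le i\le N}\big(R_i(x)+S_i(x)\big)+e(x),\qquad e(x)=o(|x|^{2k-2}),$$

where

(a) each $R_i$ is definable and weakly convex, with $R_i(0)=0$;

(b) each $S_i+M|\cdot|^k$ is convex for some $M\ge 0$, and $\Phi_i(d):=\lim_{t\downarrow0}t^{-k}S_i(td)$ exists and is finite for all $d$.

No smoothness or definability is required of $S_i$, $\Phi_i$ or $e$.

**Condition 2.6:** At least one of the following holds.

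(i) $\dim C\le3$.

(ii) On $\mathbb R^n\setminus\{0\}$ each $\Phi_i$ equals $\max_{a\in A_i}\sigma_a$, where $A_i$ is compact and $\sigma_a(d)$, $\nabla\sigma_a(d)$ are continuous in $(a,d)$. Moreover, $A_i$ is covered by the images of countably many maps $y\mapsto a(y)\in A_i$ for which $(y,d)\mapsto\sigma_{a(y)}(d)$ is $C^\infty$. These maps are defined on open subsets of Euclidean spaces, dimension zero being allowed.

(iii) For some $\nu>0$, $S_i(x)-\Phi_i(x)=O(|x|^{k+\nu})$ for all $i$, and $e(x)=O(|x|^{2k-2+\nu})$.

**Theorem 2.7:**

(a) *Let 2.5 and 2.6 hold. If $\ell<0$, then a descent curve issues from $0$ along which*

$$\lim_{t\downarrow a}\frac{H(x(t))}{|x(t)|^k}=\ell .$$

*Thus $\ell\ge0$ whenever $0$ is terminal.*

(b) *Let 2.1–2.3 hold. Suppose either that $0$ is a local minimizer of (P), with $X$ any normed space and $k\ge1$, or that 2.5 and 2.6 hold and $0$ is terminal. Then*

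$$\sup_{\alpha\in Q_0}\varphi_\alpha^{(k)}(d)\ge0\quad\text{for all } d\in K_C \text{ with }\sup_{\beta\in B_0}\psi_\beta^{(k)}(d)\le0. \tag{2.4}$$

We use the following standard facts [7].

- Definability is preserved by first-order formulas, and definable families of nonempty sets have definable selections.
- Definable sets split into finitely many $C^\infty$ cells on which given definable maps are $C^\infty$.
- $\dim(\operatorname{cl}A\setminus A)<\dim A$ for nonempty definable $A$.
- Definable functions of $r\downarrow0$ have Puiseux expansions. Hence a bounded one satisfies $rw'(r)\to0$, and one tending to zero is $O(r^\mu)$ for some $\mu>0$.

Call a sequence $(x_j,\xi_j)$ *admissible* if $x_j\in C$, $0<r_j:=|x_j|\to0$, $\xi_j\in D(x_j)$ and $\xi_j=O(r_j^{k-1})$. We often omit the index $j$.

**Lemma 2.8:** *Let 2.5 hold.*

(a) *Every admissible sequence satisfies $\langle\xi,x\rangle-kH(x)=o(r^k)$. Under 2.6(iii), for each $K$ there is $\mu>0$ such that this expression is $O(r^{k+\mu})$ whenever $|\xi|\le Kr^{k-1}$.*

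(b) *Let $\Sigma$ be the set of $c>0$ for which some admissible sequence satisfies*

$$H(x)/r^k\to-c,\qquad\limsup|\xi|/r^{k-1}\le kc.$$

*Under 2.6(i) or 2.6(ii), $\Sigma$ has Lebesgue measure zero.*

**Proof:** *Step 1: removal of $e$.* Put $\tilde H:=H-e$ and $\varepsilon:=\sup_{|y|\le2r}|e(y)|$. Let $\tilde x$ minimize

$$E(y):=\tilde H(y)-\langle\xi,y-x\rangle+(\rho+1)|y-x|^2$$

over $y\in C$, $|y-x|\le r$. By (2.1),

$$H(x)-\varepsilon+|\tilde x-x|^2\le E(\tilde x)\le E(x)\le H(x)+\varepsilon.$$

So $|\tilde x-x|\le\sqrt{2\varepsilon}=o(r^{k-1})$, which is eventually less than $r$. Consequently

$$\tilde\xi:=\xi-2(\rho+1)(\tilde x-x)\in\partial\tilde H(\tilde x)+N_C(\tilde x).$$

We have $|\tilde x|/r\to1$ and $\tilde\xi-\xi=o(r^{k-1})$. Both $\tilde H(\tilde x)-H(x)$ and $\langle\tilde\xi,\tilde x\rangle-\langle\xi,x\rangle$ are $O(r\sqrt\varepsilon)$. This is $o(r^k)$, and it is $O(r^{k+\nu/2})$ under (iii). After replacing $K$ by $K+1$, we may thus assume $e=0$.

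*Step 2: rescaling.* Put $S_{i,r}(d):=r^{-k}S_i(rd)$. The convex functions $S_{i,r}+M|\cdot|^k$ converge pointwise. By [17, Theorems 10.6, 10.8, 24.5],

$$\omega(r):=\max_i\sup_{|d|\le2}|S_{i,r}(d)-\Phi_i(d)|\to0,$$

the subgradients of $S_{i,r}$ on the unit sphere are uniformly bounded, and their limits are subgradients of $\Phi_i$. On $|d|\le2$ all these functions are weakly convex with a common constant.

Splitting the sequence into finitely many subsequences, we may assume that the set $I$ of indices attaining the maximum in 2.5 is fixed. Let $Y$ be the definable set of tuples $(r,\theta,u,\lambda,p)$ such that $r>0$ is small, $|\theta|=1$, $r\theta\in C$, $\lambda$ lies in the unit simplex of $\mathbb R^I$, and

$$u_i=r^{-k}R_i(r\theta)\ \ (i\in I),\qquad r^{k-1}p\in\sum_{i\in I}\lambda_i\partial R_i(r\theta)+N_C(r\theta).$$

The convex sum and maximum rules associate with $(x,\xi)$ a point of $Y$ with $x=r\theta$, and vectors $\eta_i\in\partial S_{i,r}(\theta)$, such that

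$$\frac{\xi}{r^{k-1}}=p+\sum_{i\in I}\lambda_i\eta_i,\qquad \frac{H(x)}{r^k}=u_i+S_{i,r}(\theta)\quad(i\in I). \tag{2.5}$$

If $|\xi|\le Kr^{k-1}$, it follows that

$$|p|\le K',\qquad|u_i-u_{i'}|\le K'\quad(i,i'\in I), \tag{2.6}$$

where $K'$ depends on $K$ but not on the sequence.

Along any $C^1$ curve in $Y$, the chain rule for $R_i$ gives $\sum\lambda_i(r^ku_i)'=r^{k-1}\langle p,(r\theta)'\rangle$. Equivalently,

$$r\big(\langle\lambda,u'\rangle-\langle p,\theta'\rangle\big)=r'\Delta,\qquad\Delta:=\langle p,\theta\rangle-k\langle\lambda,u\rangle. \tag{2.7}$$

*Step 3: proof of (a).* Let $\Delta^*(r)$ be the supremum of $|\Delta|$ over the points of $Y$ with first coordinate $r$ that satisfy (2.6), or $0$ if there are none. It is finite and definable. We claim that it tends to zero.

Unless $\Delta^*$ vanishes for small $r$, choose a definable curve of such points, parametrized by $r$, with $|\Delta|\ge\Delta^*/2$. Fix $i\in I$. Since $\theta$ and the differences $u_i-u_{i'}$ are bounded, (2.7) gives $\Delta=ru_i'+o(1)$. By (2.6), also $\Delta=-ku_i+O(1)$. Hence $(r^ku_i)'=O(r^{k-1})$. As $r^ku_i=R_i(r\theta)\to0$, the function $u_i$ is bounded. Therefore $ru_i'\to0$, which proves the claim. It follows that $\Delta^*$ is bounded by a positive power of $r$.

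Next, weak convexity and the homogeneity of $\Phi_i$ give, for $0<s<1$,

$$\pm s\langle\eta_i,\theta\rangle\le S_{i,r}((1\pm s)\theta)-S_{i,r}(\theta)+O(s^2)=\pm skS_{i,r}(\theta)+O(s^2+\omega(r)).$$

Taking $s=\sqrt{\omega(r)+r}$ and using (2.5), we obtain

$$r^{-k}|\langle\xi,x\rangle-kH(x)|\le\Delta^*(r)+O\big(\sqrt{\omega(r)+r}\big).$$

Under (iii), $\omega(r)=O(r^\nu)$. This proves (a).

*Step 4: the limit set.* Let

$$Y_0:=\{(\theta,u,\lambda,p)\mid(0,\theta,u,\lambda,p)\in\operatorname{cl}Y\},$$

and let $Z$ be its projection to the variables $(\theta,u)$. The projection of $Y$ to $(r,\theta,u)$ is a definable image of a subset of $C$, and $\{0\}\times Z$ lies in its frontier. Thus $\dim Z\le\dim C-1$.

We claim that along every definable $C^1$ curve $y(t)$ in $Y_0$,

$$\langle\lambda,u'\rangle=\langle p,\theta'\rangle. \tag{2.8}$$

Otherwise the difference has a fixed nonzero sign on some interval. For each $t$, the distance from $y(t)$ to the fibre of $Y$ over $r$ is definable in $r$ and has lower limit zero, so it tends to zero. Choose a definable $y(t,r)$ in this fibre with $y(t,r)\to y(t)$.

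By cell decomposition, outside a definable set of dimension at most one, $y(t,r)$ is $C^1$ and the $t$-derivatives of its components have locally constant signs. The closure of the exceptional set meets $r=0$ in finitely many points. So there is a rectangle $[t_1,t_2]\times(0,r_0)$, over a part of our interval, on which all components are $C^1$ and monotone in $t$. For fixed $r$, (2.7) gives

$$\int_{t_1}^{t_2}\big(\langle\lambda,\partial_tu\rangle-\langle p,\partial_t\theta\rangle\big)\,dt=0.$$

Monotone functions converging pointwise to a continuous function converge uniformly on $[t_1,t_2]$, with bounded total variations. The integrals therefore converge to the corresponding integral along $y(t)$, which is nonzero. This contradiction proves (2.8).

We now pass from curves to strata, as in [5]. The set $Z$ is a finite union of $C^\infty$ manifolds $W$ such that

$$\langle\lambda,\dot u\rangle=\langle p,\dot\theta\rangle\quad\text{if }(\theta,u,\lambda,p)\in Y_0,\ (\theta,u)\in W,\ (\dot\theta,\dot u)\in T_{(\theta,u)}W. \tag{2.9}$$

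To see this, take a cell $W\subset Z$ and let $W'$ be the definable set of its points at which (2.9) fails. Suppose $\dim W'=\dim W$. Then a violating pair $(\lambda,p)$ can be selected definably and in a $C^1$ way on an open part of $W$. Lifting a definable curve with a violating tangent contradicts (2.8). Hence $W\cap\operatorname{cl}W'$ has smaller dimension than $W$, while $W\setminus\operatorname{cl}W'$ satisfies (2.9). Induction on the dimension gives the decomposition.

*Step 5: proof of (b).* Let $c\in\Sigma$ and pass to a convergent subsequence in (2.5). We get $(\theta,u,\lambda,p)\in Y_0$ and $\eta_i\in\partial\Phi_i(\theta)$. The vector $\zeta:=p+\sum\lambda_i\eta_i$ satisfies $|\zeta|\le kc$, and $\langle\zeta,\theta\rangle=-kc$ by (a). Hence $\zeta=-kc\theta$.

Let $W$ be one of the manifolds containing $(\theta,u)$. Its tangent vectors satisfy $\langle\theta,\dot\theta\rangle=0$, so (2.5) and (2.9) yield

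$$u_i+\Phi_i(\theta)=-c\ \ (i\in I),\qquad \sum_{i\in I}\lambda_i\big(\dot u_i+\langle\eta_i,\dot\theta\rangle\big)=0\ \text{ on }T_{(\theta,u)}W. \tag{2.10}$$

It suffices to show that, for fixed $I$ and $W$, the numbers $c$ occurring in (2.10) form a null set.

Assume (ii); here we use the device of [3]. By [18, Theorem 10.31], $\eta_i$ is a convex combination of gradients $\nabla\sigma_a(\theta)$ at maximizing indices $a$. This produces finitely many indices $i_l$ and $a_l(y_l)$, with weights $\kappa_l$ summing to one. Consider the $C^\infty$ function

$$((\theta,u),\kappa,y)\mapsto\sum_l\kappa_l\big(u_{i_l}+\sigma_{a_l(y_l)}(\theta)\big),\qquad(\theta,u)\in W,\quad\sum_l\kappa_l=1.$$

Our point is critical for it, with value $-c$. Indeed, the derivative along $W$ vanishes by (2.10), the derivative in $\kappa$ vanishes because all brackets are equal, and the derivative in $y_l$ vanishes by maximality. There are only countably many such functions, so Sard's theorem applies.

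Assume (i). Then $\dim W\le2$. Cover $W$ by countably many compact coordinate cubes. Take two points of one cube satisfying (2.10), with coordinates $y,\bar y$ and values $c,\bar c$. Weak convexity and (2.10) give

$$-\bar c\ge-c+\sum\lambda_i\big(\bar u_i-u_i+\langle\eta_i,\bar\theta-\theta\rangle\big)-O(|\bar\theta-\theta|^2)\ge-c-K|\bar y-y|^2,$$

where $K$ depends only on the cube. Thus $c$ is a function on a bounded set $A\subset\mathbb R^2$ with

$$|c(y)-c(\bar y)|\le K|y-\bar y|^2.$$

We finish with the density argument familiar from the $C^{1,1}$ Sard theorem (cf. [4]). Extend $c$ to the closure, so that $A$ is compact. The displayed bound shows that planar null sets have null images.

Fix an integer $L\ge1$. If $y$ is a density point of $A$ and $r$ is small, every disc of radius $r/L$ centred within distance $r$ of $y$ meets $A$. Each $\bar y\in A$ with $|\bar y-y|\le r$ can then be joined to $y$ by $L$ steps in $A$ of length at most $3r/L$. Hence $|c(\bar y)-c(y)|\le9Kr^2/L$. By Vitali's theorem, disjoint discs of this kind, of radii at most one, cover almost all of $A$. So $c(A)$ has measure at most $\mathrm{const}/L$. Let $L\to\infty$. ∎

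**Proof of Theorem 2.7:** (a) Take $0<c<-\ell$. Under (i) or (ii), require $c\notin\Sigma$ and put $b(r):=cr^k$. Under (iii), put $b(r):=cr^k-r^{k+\mu/2}$, with $\mu$ given by Lemma 2.8(a) for $K=kc$. In either case the permitted values of $c$ are dense in $(0,-\ell)$.

There is $\delta_c>0$ such that $b,b'>0$ on $(0,\delta_c]$ and

$$|\xi|>b'(|x|)\quad\text{if } x\in C,\ 0<|x|\le\delta_c,\ H(x)=-b(|x|),\ \xi\in D(x). \tag{2.11}$$

Otherwise we obtain an admissible sequence with $H(x)=-b(r)$ and $|\xi|\le b'(r)\le kcr^{k-1}$. Under (i) or (ii), this means $c\in\Sigma$. Under (iii), it gives

$$rb'(r)\ge-\langle\xi,x\rangle=kb(r)+O(r^{k+\mu}),$$

whereas $rb'-kb=-\frac\mu2r^{k+\mu/2}$. Both are contradictions.

It follows that a descent curve preserves the inequality

$$H(x)<-b(|x|) \tag{2.12}$$

as long as $|x|\le\delta_c$. For suppose there is a first time of equality. At that time $x\ne0$, since $H<0$. By (2.11) and closedness of the graph of $D$, we have $|x'|>b'(|x|)$ at almost all nearby times. Then (2.3) shows that $H(x)+b(|x|)$ is decreasing there, which is impossible.

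Fix one permitted value $c_0$, with function $b_0$ and radius $\delta$. By Lemma 2.8(a) we may shrink $\delta$ so that $0\notin D(x)$ at all nonzero points of the compact set

$$\Omega:=\{x\in C\mid|x|\le\delta,\ H(x)\le-b_0(|x|)\}.$$

Consequently,

$$\inf\{|\xi|\mid\xi\in D(x),\ x\in\Omega,\ H(x)\le-\eta\}>0\qquad(\forall\eta>0). \tag{2.13}$$

Choose $z_j\to0$ in $C\setminus\{0\}$ with $H(z_j)/|z_j|^k\to\ell$. For large $j$, the descent curve from $z_j$ stays in $\Omega$ until it first reaches $|x|=\delta$. It does so at a finite time $T_j$, by (2.3) and (2.13). Shift time to obtain curves $y_j$ on $[-T_j,0]$.

These curves have a common Lipschitz constant $L$. Along a subsequence, $-T_j\to a\in[-\infty,0)$ and $y_j\to y$ locally uniformly on $(a,0]$. By (2.2), $y$ is a descent curve. It lies in $\Omega$, and $|y(0)|=\delta$.

We check that $y(t)\to0$ as $t\downarrow a$. If $a$ is finite, this follows from $|y_j(t)|\le|z_j|+L(t+T_j)$. If $a=-\infty$, then (2.3) and (2.13) force $H(y(t))\uparrow0$, and so $b_0(|y(t)|)\to0$. If $y$ vanishes somewhere, replace $a$ by its last zero. Then $y$ issues from $0$.

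Now take any permitted $c$, with function $b$ and radius $\delta_c\le\delta$. For $t$ close to $a$ we have $-H(y(t))<b_0(\delta_c)$. For large $j$ and all $s\in[-T_j,t]$, therefore,

$$b_0(|y_j(s)|)\le-H(y_j(s))\le-H(y_j(t))<b_0(\delta_c).$$

So $y_j$ stays in $|x|<\delta_c$ up to time $t$. For large $j$ it satisfies (2.12) initially, hence also at time $t$. Thus $H(y(t))\le-b(|y(t)|)$, and

$$\limsup_{t\downarrow a}H(y(t))/|y(t)|^k\le-c.$$

Let $c\uparrow-\ell$. The lower limit is at least $\ell$ by definition, so (a) follows.

(b) In both cases $\ell\ge0$. We follow the index splitting of [13]. Suppose $d\in K_C$ satisfies $\chi_\tau(d)<0$ on $T_0$. Since $T_0$ is compact, the open set $U:=\{\tau\mid\chi_\tau(d)<-2c\}$ contains $T_0$ for some $c>0$. On the compact set $T\setminus U$ we have $h_\tau(0)\le-\eta$ for some $\eta>0$.

Choose $d_j\to d$ and $t_j\downarrow0$ with $t_jd_j\in C$. By 2.2, $h_\tau(t_jd_j)\le-ct_j^k$ on $U$ for large $j$. With $s$ as in 2.1(b), apply 2.2 to $sd_j$ and $t_j/s$. This gives $h_\tau(t_jd_j)\le-\eta+O(t_j^k)$ uniformly on $T\setminus U$. Hence $H(t_jd_j)\le-ct_j^k$ for large $j$, contradicting $\ell\ge0$.

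Thus the inequality in (2.4) holds whenever $\psi^{(k)}_\beta(d)<0$ on $B_0$. Conditions 2.1(c) and 2.3 extend it to the remaining directions. ∎

In the following corollaries, $C\subset\mathbb R^n$ is closed, convex and definable, and $k\ge2$. Each verifies 2.5 and 2.6. In each case a terminal point therefore satisfies $\ell\ge0$, and it satisfies (2.4) whenever 2.1–2.3 hold.

**Corollary 2.9:** *Theorem 2.7(a) applies if $Q$ and $B$ are finite and the data are $C^k$ near $0$.*

**Proof:** For $\tau\in T_0$, let $R_\tau$ be the Taylor polynomial of $h_\tau$ of degree $k$, and put $S_\tau:=h_\tau-R_\tau$. Then $\nabla^2S_\tau=O(|x|^{k-2})$, while $\nabla^2|x|^k\succeq k|x|^{k-2}\mathrm{Id}$. So 2.5 and 2.6(ii) hold with $\Phi_\tau=0$ and $e=0$. ∎

**Corollary 2.10:** *Let $\tau\mapsto h_\tau(0)$ be u.s.c., and let all $h_\tau+M|\cdot|^k$ be finite and convex on one ball about $0$. Suppose that for each $d$,*

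$$t^{-k}\big(h_\tau(td)-h_\tau(0)\big)\to\chi_\tau(d)\qquad(t\downarrow0)$$

*uniformly in $\tau$, with a limit that is finite and continuous in $\tau$. Put $\Phi:=\max_{T_0}\chi_\tau$. Then Theorem 2.7(a) applies in each of these cases:*

- *$\dim C\le3$;*
- *$T_0$ is countable and the $\chi_\tau$, $\tau\in T_0$, are polynomials;*
- *$H(x)=\Phi(x)+O(|x|^{k+\nu})$ for some $\nu>0$.*

**Proof:** Outside the open set $\{\tau\mid\chi_\tau(d)<\Phi(d)+\varepsilon\}$, the values $h_\tau(0)$ are bounded away from zero. Uniform convergence therefore gives $t^{-k}H(td)\to\Phi(d)$. The convex function $H+M|\cdot|^k$ is finite near $0$ on the coordinate axes, and hence on a neighbourhood of $0$. Take $N=1$, $R_1=e=0$ and $S_1=H$. The three cases give (i), (ii) and (iii), respectively. ∎

The last corollary allows the envelope effect of [10], with active indices of any finite degeneracy.

**Corollary 2.11:** *Let $T$ be a compact semialgebraic subset of a Euclidean space, and let $(x,\tau)\mapsto h_\tau(x)$ be $C^\infty$ near $\{0\}\times T$. Suppose that $T_0$ is finite and that $h_\tau(0)\le-c\operatorname{dist}(\tau,T_0)^q$ for some $c>0$ and some integer $q\ge1$. Then Theorem 2.7(a) applies for every $k\ge2$.*

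**Proof:** For $\tau_i\in T_0$, let $P_i$ be the Taylor polynomial of degree $q(2k-2)$ at $(0,\tau_i)$. Put

$$R_i(x):=\max\{P_i(x,\tau)\mid\tau\in T,\ |\tau-\tau_i|\le\varepsilon\}.$$

For small $\varepsilon$ we have $P_i(0,\tau)\le-\frac c2|\tau-\tau_i|^q$ on this index set. The maxima of both $P_i(x,\tau)$ and $h_\tau(x)$ over it are therefore attained within $O(|x|^{1/q})$ of $\tau_i$. There the two functions differ by $O(|x|^{2k-2+1/q})$. The functions $H$ and $R_i$ are weakly convex, because the Hessians in $x$ are bounded, and $R_i$ is semialgebraic. So 2.5 and 2.6(iii) hold with $S_i=0$. ∎

## 3. Higher-Order Sufficient Optimality Conditions

**Definition 3.1:** The point $0$ is a *strict local minimizer of order $k$* if, for some $c>0$, all nearby feasible $x$ satisfy $\sup_Qf_\alpha(x)\ge m+c|x|^k$. It is *asymptotically stable* if it is stable and all descent curves starting near it converge to it.

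**Theorem 3.2:** *If 2.5 holds and $\ell>0$, then $0$ is an asymptotically stable strict local minimizer of order $k$ for (P).*

**Proof:** Near $0$ we have $H(x)\ge c|x|^k$ on $C$, for some $c>0$. At a feasible $x\ne0$ this positive value must equal $\sup_Qf_\alpha(x)-m$, which proves strict minimality of order $k$. Stability follows from (2.3) and the continuity of $H$.

By Lemma 2.8(a), $0\notin D(x)$ for small $x\ne0$. Suppose $H$ did not tend to zero along a nearby descent curve. Its speed would then be bounded below, by compactness, and (2.3) would give $H\to-\infty$. Hence the curve tends to $0$. ∎

Together with Theorem 2.7(a) this gives the following.

**Corollary 3.3:** *Let 2.5 and 2.6 hold, and let $\ell\ne0$. Then the following are equivalent: $\ell>0$; $0$ is terminal; $0$ is stable; $0$ is asymptotically stable; $0$ is a local minimizer of (P); $0$ is a strict local minimizer of order $k$.*

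## 4. Sharpness of the Assumptions

In this section $k\ge2$, $Q$ is a singleton, $B=\emptyset$ and $C=\mathbb R^n$. We write $H=f$.

**Example 4.1:** *The remainder $o(|x|^{2k-2})$ in 2.5 cannot be replaced by $O(|x|^{2k-2})$, even for $n=1$.*

Let $\vartheta'(t)=t^{1-k}$ for $t>0$, and put

$$f(x):=-k\int_0^{|x|}t^{k-1}(1+\cos\vartheta(t))\,dt.$$

Near $0$ the derivative $f'$ is Lipschitz, and its zeros accumulate at $0$ from both sides. So $0$ is stable. Since $t^{k-1}\cos\vartheta=t^{2k-2}(\sin\vartheta)'$, integration by parts gives

$$f(x)=-|x|^k+O(|x|^{2k-2}).$$

For $k=2$ and $\vartheta=\log t$, direct integration gives $f(x)\le-(1-2/\sqrt5)x^2$. Thus for every $k\ge2$, conditions 2.1–2.3 hold with $\varphi^{(k)}(d)=-|d|^k/10$, and (2.4) fails.

**Theorem 4.2:** *For every $n\ge4$ and $k\ge2$ there is $f:\mathbb R^n\to\mathbb R$ such that:*

- *$f+M'|\cdot|^k$ is convex for some $M'$;*
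- *$t^{-k}f(t\,\cdot)$ converges locally uniformly, as $t\downarrow 0$, to a function $\Phi$ that takes negative values;*
- *$0$ is stable.*

With $\varphi^{(k)}=\Phi$, this function satisfies 2.1–2.3 and 2.5 but violates (2.4). So Condition 2.6 cannot be omitted, and the number three in it cannot be increased.

**Proof:** We use an arc of critical points along which a function is not constant, as in Whitney [19]. That such arcs allow small perturbations of a gradient flow to move uphill is known from chain recurrence [8]. Our arc is a variant of Lebesgue's curve.

*Step 1: the arc.* Let $e_1,e_2,\dots$ run cyclically through the standard basis of $\mathbb R^3$. Put $\varrho:=3/4$ and $a:=\varrho^3/(1-\varrho^3)=27/37$. At the Cantor point $t=\sum2b_j3^{-j}$, $b_j\in\{0,1\}$, define

$$P(t):=\sum b_j\varrho^je_j,\qquad V(t):=\sum b_j2^{-j}.$$

Extend both maps affinely across the gaps. They are continuous on $[0,1]$, and $V$ is nondecreasing. With $\Gamma(t,t'):=\max_i(P_i(t)-P_i(t'))_+$, we claim that

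$$V(t)-V(t')\le\mathrm{const}\cdot\Gamma(t,t')^2. \tag{4.1}$$

Assume $V(t)>V(t')$. Let $J$ be the smallest interval of the Cantor construction containing both points, say of generation $j-1$. It consists of a left third $J_0$, a gap and a right third $J_1$. On $J$ the function $V$ varies by $2^{1-j}\le2\varrho^{2j}$.

Up to an additive constant, $\varrho^{-j}\langle P,e_j\rangle$ ranges over $[0,a]$ on $J_0$ and over $[1,1+a]$ on $J_1$. On each of these intervals its minimum is at the left end and its maximum at the right end. Across the gap it increases affinely, $V$ is constant, and $P$ moves by at most $4\varrho^j$.

If $t'\in J_0$ and $t\in J_1$, then $\Gamma\ge(1-a)\varrho^j$. If $t$ is the right end of $J$, or $t'$ its left end, minimality of $J$ gives $\Gamma\ge a\varrho^j$. So (4.1) holds in these cases.

Suppose next that $t'\in J_0$ and that $t$ lies at fraction $\mu$ of the gap. Let $t_*$ be the right end of $J_0$. Then $V(t_*)=V(t)$, and the pair $(t_*,t')$ falls under the endpoint case just treated. Moreover,

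$$\Gamma(t,t')\ge(1-a)\mu\varrho^j,\qquad \Gamma(t_*,t')\le\Gamma(t,t')+4\mu\varrho^j\le\Big(1+\frac4{1-a}\Big)\Gamma(t,t').$$

This gives (4.1). The remaining case, with $t'$ in the gap and $t\in J_1$, is symmetric.

In $\mathbb R^{n-1}$ put $p:=(P,0,\dots,0)+(2,\dots,2)$, and put $v:=2V-1$. For some $M\ge1$,

$$v(t)-v(t')\le M|(p(t)-p(t'))_+|^2, \tag{4.2}$$

where the positive part is taken coordinatewise.

*Step 2: the limit function.* Take $A>\max|p|$. Let $c$ be smooth and nondecreasing, equal to $-1$ on $[0,A]$ and to $2$ on $[A+1,\infty)$. Define

$$\Psi(w):=\max\Big\{c(|w|),\ \max_t\big[v(t)-M|(p(t)-w)_+|^2\big]\Big\}.$$

This function is Lipschitz and weakly convex. The inner maximum is at most $1$, is nondecreasing in each coordinate, and is below $-1$ if some $w_i\le1/2$. Hence $\Psi=-1$ for $|w|\le1/2$, $\Psi=2$ for $|w|\ge A+1$, and $\Psi$ is nondecreasing along rays from $0$. In particular,

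$$\langle\zeta,w\rangle\ge0\qquad(\zeta\in\partial\Psi(w)). \tag{4.3}$$

By (4.2),

$$\Psi(p(t))=v(t),\qquad\Psi(w)\ge v(t)-M|w-p(t)|^2. \tag{4.4}$$

Prefix to the path the segment from $0$ to $p(0)$, with $v=-1$ on it. The new path $(p,v)$ starts at $(0,-1)$, ends with $v=1$, and still satisfies (4.4).

Choose a smooth $\Theta\ge0$ that equals $|w|^2$ for $|w|\le A+2$ and is constant for large $|w|$.

*Step 3: a moving well.* Let $L$ be a Lipschitz constant of $\Psi$. Put $K_1:=2L+\sup\Theta+2$ and $K_2:=K_1+1+10M$. For $0<\varepsilon<1/K_2$ define

$$\kappa(z):=\varepsilon|z|^2-8M(|z|-\varepsilon)_+^2.$$

The gradient of $\kappa$ is Lipschitz, uniformly in $\varepsilon$, and $\kappa(z)\le-2M|z|^2+8M\varepsilon^2$.

Choose $s_0<\dots<s_4$ and smooth functions $\hat p(s),\hat v(s)$ as follows.

1. On $[s_0,s_1]$, $\hat p=0$ and $\hat v=-3$.
2. On $[s_1,s_2]$, $\hat p=0$ and $\hat v$ rises to $-1+K_1\varepsilon$.
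3. On $[s_2,s_3]$, the pair $(\hat p,\hat v-K_1\varepsilon)$ follows the whole path $(p,v)$, with error at most $\varepsilon$ in each of its two entries.
4. On $[s_3,s_4]$, $\hat p$ is constant and $\hat v$ falls to $-3$.

Make the intervals so long that the first two derivatives of $\hat p$ and $\hat v$ have norm less than $\varepsilon^2/(12k)$, and that

$$(A+1)^2e^{-\varepsilon(s_1-s_0)/k}<\varepsilon^2/4. \tag{4.5}$$

For $s\in[s_0,s_4]$ put

$$G(s,w):=\max\{\Psi(w)+\varepsilon\Theta(w),\ \hat v(s)+\kappa(w-\hat p(s))\}.$$

The second entry is at most $v-M|w-p|^2+K_2\varepsilon$ for a suitable point $(p,v)$ of the path. So $\Psi\le G\le\Psi+K_2\varepsilon$ by (4.4). The second entry is inactive when $\hat v=-3$ or $|w|\ge A+1$.

If $s_2\le s\le s_3$ and $|w-\hat p|<\varepsilon$, the first entry is at most $v+(2L+\sup\Theta)\varepsilon<\hat v$. Together with stages 1 and 2, this shows that

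$$G(s,w)=\max\{-1,\hat v(s)\}+\varepsilon|w-\hat p(s)|^2\quad\text{if } s_0\le s\le s_3,\ |w-\hat p(s)|<\varepsilon. \tag{4.6}$$

*Step 4: definition of $f$.* Carry out Step 3 for a sequence $\varepsilon_j\downarrow0$, on disjoint intervals tending to $-\infty$ and separated by gaps of length at least one. Outside these intervals put $G:=\Psi+\varepsilon(s)\Theta$. Here $\varepsilon(s)$ interpolates the $\varepsilon_j$ smoothly and monotonically, has bounded first and second derivatives, and is constant for large $s$.

Let $w\mapsto\theta(w)$ be inverse stereographic projection onto the unit sphere of $\mathbb R^n$, and set

$$f(e^s\theta(w)):=e^{ks}G(s,w),\qquad f(0):=0.$$

Since $G$ does not depend on $w$ for large $|w|$, this extends smoothly across the missing open ray.

The function $G$ is bounded, Lipschitz and weakly convex, with uniform constants. Hence the functions $t^{-k}f(t\,\cdot)$ are locally weakly convex on $1/2<|x|<2$, with a constant independent of $t$. For large $M'$, the function $f+M'|\cdot|^k$ is therefore locally convex off the origin. By continuity it is convex on $\mathbb R^n$.

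As $s\to-\infty$, $G(s,\cdot)\to\Psi$ uniformly. This gives the limit $\Phi(r\theta(w))=r^k\Psi(w)$, and $\Phi(\theta(0))=-1$.

*Step 5: stability.* In the coordinates $(s,w)$, after a positive change of time, descent curves satisfy

$$s'=-(kG+\sigma),\qquad w'=-\Lambda\zeta,\qquad(\sigma,\zeta)\in\partial G(s,w),$$

where $\Lambda=(1+|w|^2)^2/4\ge1/4$. We show that none of them crosses a shell $s_0\le s\le s_3$ outwards.

Suppose one does. Let $t_3$ be its first time at $s_3$. Let $t_0$ be its last earlier time at $s_0$, and let $t_1$ be its first time at $s_1$ after $t_0$.

On $(t_0,t_1)$ we have $s'=-k(\Psi+\varepsilon\Theta)(w)\le k$. Thus $t_1-t_0\ge(s_1-s_0)/k$. Also $(\Psi+\varepsilon\Theta)(w(t_0))\le0$, since otherwise $s$ would decrease just after $t_0$. Hence $|w(t_0)|\le A+1$. By (4.3), $(|w|^2)'\le-\varepsilon|w|^2$ on $(t_0,t_1)$. Now (4.5) gives $|w(t_1)|<\varepsilon/2$.

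Put $z:=w-\hat p(s)$. In the region (4.6) we have $|G|\le2$ and $|\sigma|\le1/4$, so $|s'|\le3k$. Therefore

$$(|z|^2)'\le-\varepsilon|z|^2+6k|z|\,|\hat p'|<0\qquad\text{when }\varepsilon/2\le|z|<\varepsilon.$$

It follows that $|z|\le\varepsilon/2$ throughout $[t_1,t_3]$. Just before $t_3$, (4.6) then gives $G>1/2$, and so $s'<0$. This contradicts the choice of $t_3$.

The shells shrink to the origin, so $0$ is stable. ∎

**Remarks:**

(α) If $H$ is itself definable and weakly convex, and $C$ is as in 2.5, take $R_1=H$. A terminal point then has $\ell\ge0$ for every $k\ge2$. The Puiseux expansion of $\min\{H(x)\mid x\in C,\ |x|=r\}$ shows that it minimizes $H$ locally on $C$. For such functions, Theorem 2.7 thus recovers the known implication from stability to minimality [1], [9], [20].

(β) At local minimizers, Theorem 2.7(b) only trims the hypotheses of [13]. The substantial extension is to terminal points, and it is proved here only in finite dimension, under 2.5 and 2.6.
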